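# THE EMERGENCE OF BETTER-REPLY PATHS IN RANDOMLY PERTURBED IMITATION DYNAMICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We describe the long-run behavior of individual trajectories of the stochastic imitation dynamics of Cauvin (2023). Consider any finite normal-form game, any Lipschitz, monotone, payoff-based protocol, and nondegenerate shocks of constant amplitude on the imitation rates. We prove that, for all but finitely many noise intensities, the trajectory almost surely approaches the edges of the strategy space and eventually follows a path of strict better replies, one population at a time. Its limit set is either one pure profile or a strongly connected network of better-reply edges. The waiting time for this regime has a polynomial tail bound, uniformly in the initial state. Under the same assumptions, we deduce global convergence in every game with the finite improvement property, and we characterize the stochastically asymptotically stable unions of faces. We then treat exponential learning and aggregate shocks with constant nondegenerate noise. For these dynamics, in every finite normal-form game, almost surely all limit points lie in faces of dimension at most two, and this bound is sharp.

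# 1 INTRODUCTION

Adaptation in games is usually modeled in one of two ways. In the first, the state is a pure action profile and one player at a time moves to a better action, so that play is a walk on a finite graph. In the second, the state is a vector of population shares, which all move together according to a differential equation. The second model is much harder to predict. For instance, the replicator dynamics cycles through mixed states in Matching Pennies, and it can be chaotic in two-population Rock–Paper–Scissors (Sato et al., 2002).

Populations are also exposed to random shocks. Cauvin (2023) introduced a general model in which these shocks hit the imitation rates, and found conditions under which dominated strategies disappear and equilibria remain stable. The convergence results in that work need either a dominance relation or an initial state close to a stable set. They leave open a more basic question:

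> *Where does a randomly perturbed trajectory go, in an arbitrary game and from an arbitrary initial state?*

We show that noise turns the second model of adaptation into the first. Take a normal-form game, a monotone payoff-based protocol, and nondegenerate noise of constant amplitude whose intensity avoids finitely many critical values. After a finite random time, the populations switch one at a time between nearly pure states, and every switch is a strict better reply. This holds however weak the noise is, although the model lets all populations revise continuously and simultaneously.

The switches occupy a vanishing fraction of time, so occupation measures cannot describe them. We have to exclude that two switches overlap, even along a sparse sequence of times. The proof uses three facts.

1. Imitation noise expands volume in logarithmic coordinates. This limits how often the trajectory can leave the vicinity of the pure profiles.
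2. A long stay near a pure profile makes the timing of later switches uncertain. Volume expansion prevents the dynamics from undoing this spread, so overlaps are unlikely.
3. Any overlap takes place near a face on which the dynamics is almost autonomous. A separation of scales identifies this face.

## 1.1 RELATED WORKS

Stochastic replicator dynamics go back to Foster and Young (1990) and Fudenberg and Harris (1992). Hofbauer and Imhof (2009) gave recurrence and transience criteria for the aggregate-shocks model. Mertikopoulos and Moustakas (2010) introduced stochastic exponential learning. Mertikopoulos and Viossat (2016) studied imitation with payoff shocks, which Cauvin (2023) extended to general protocols and correlated noise.

Two works are closest to ours. Engel and Piliouras (2023) proved that, in two-player zero-sum games with noise of Foster–Young type, all invariant probability measures are carried by pure profiles. Cauvin et al. (2025) studied stochastic regularized learning in arbitrary finite games. They showed that each player returns infinitely often near a pure strategy, that only pure equilibria can be limits, and that a face is stochastically asymptotically stable exactly when it is closed under better replies. Both works allow state-dependent noise amplitudes, which we do not. Their results do not bound the dimension of the faces met by the limit set in a general game.

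Without noise, Ritzberger and Weibull (1995) characterized the stable faces through better replies. Papadimitriou and Piliouras (2019) proposed that the better-reply graph should describe the long-run behavior of the replicator dynamics more generally. Biggar and Papadimitriou (2025) and Abbadi et al. (2026) gave counterexamples to precise forms of this proposal. For continuous-time fictitious play, it is classical that a switch by a single player is a better reply (see Berger, 2007; Biggar and Papadimitriou, 2026). The last step of our proof is a noisy version of that improvement principle.

Several of our tools are borrowed. Volume preservation for multi-population replicator dynamics is due to Eshel and Akin (1983); see also Hofbauer (1996). We combine this idea with the stochastic Liouville formula (Kunita, 1990). Section 5 uses the heat kernel bound of Nash (1958). It also controls visits to a singular set through entropy dissipation and Fisher information, a device used for vortex systems by Fournier et al. (2014).

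## 1.2 OUTLINE

**SECTION 2** introduces logarithmic coordinates and collects the results from stochastic analysis that we need.

**SECTION 3** recalls the stochastic imitation dynamics and states our assumptions.

**SECTION 4** contains the main theorem and its consequences for convergence and stability. The proofs are deferred to Sections 4.3–4.6.

**SECTION 5** proves the two-dimensional bound for exponential learning and aggregate shocks.

**SECTION 6** lists the questions that remain open.

## 1.3 NOTATION AND TERMINOLOGY

Population $k\in\{1,\dots,N\}$ has a finite action set $\mathcal A_k$. We write $\mathcal A=\prod_k\mathcal A_k$, $\mathcal X=\prod_k\Delta(\mathcal A_k)$ and $d=\dim\mathcal X\ge1$. An *action* is a pair $i=(k,\alpha)$. A pure profile $a\in\mathcal A$ is identified with a vertex of $\mathcal X$, and $x_a=\prod_kx_{ka_k}$. A *face* is a set $F=\prod_k\Delta(\mathcal B_k)$ with $\emptyset\ne\mathcal B_k\subseteq\mathcal A_k$. The action $(k,\alpha)$ is *outside* $F$ if $\alpha\notin\mathcal B_k$. An *edge* is a face of dimension one.

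For $R>\log\max_k|\mathcal A_k|$, let $F_R(x)$ be the face spanned by the actions with $x_i>e^{-R}$. This face increases with $R$. We call $x$ *$R$-pure* if $F_R(x)$ is a vertex $a$, in which case $\|x-a\|\le de^{-R}$.

The symbols $\|\cdot\|$ and $|\cdot|$ denote the maximum and Euclidean norms. The positive constants $c,C$ may change from line to line. They depend on the dynamics but never on the initial state, and the same holds for the threshold implied by the word "large".

# 2 TOOLS FROM STOCHASTIC ANALYSIS

This section applies to both families of dynamics studied below.

## 2.1 LOGARITHMIC COORDINATES

Our dynamics leave the relative interior of every face invariant. For each action that is initially present, they satisfy

$$
d\log X_i=\tilde v_i(X)\,dt+dQ_i,\qquad dQ_i=\sigma_i(X)^TdB,\qquad Q_i(0)=0. \tag{2.1.1}
$$

Here $B$ is a standard finite-dimensional Brownian motion, and $\tilde v_i,\sigma_i$ are Lipschitz on $\mathcal X$. Unless stated otherwise, $X(0)$ is interior.

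**Definition 2.1.1.** The noise is *nondegenerate* if $\sum_i\zeta_i\sigma_i(x)\neq0$ for every $x\in\mathcal X$ and every nonzero $\zeta$ such that $\sum_\alpha\zeta_{k\alpha}=0$ for all $k$.

For each face $F$, fix a vertex $a^F\in F$ and define

$$
y^F(x)=\Big(\log\frac{x_{k\alpha}}{x_{ka^F_k}}\Big)_{k,\ \alpha\in\mathcal B_k\setminus\{a_k^F\}}\in\mathbb R^{\dim F}.
$$

On the relative interior of $F$, this map is a diffeomorphism onto $\mathbb R^{\dim F}$. Its inverse is the logit map, whose derivatives of all orders are bounded. The process $Y^F=y^F(X)$ satisfies

$$
dY^F=\mu^F(X)\,dt+\Sigma^F(X)\,dB, \tag{2.1.2}
$$

where the coefficients are differences of those in (2.1.1). For $F=\mathcal X$ we omit the superscript.

We write $\hat Y^F$ for the coordinates of an orbit that lies in the relative interior of $F$. This is an autonomous diffusion with bounded Lipschitz coefficients. By compactness, it is uniformly elliptic when the noise is nondegenerate.

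**Lemma 2.1.2.**

1. *There is $\Lambda\ge1$ such that, whenever $u\ge\Lambda t$,*
$$\mathbb P\Big(\sup_{s\le t}\|\log X(s)-\log X(0)\|\ge u\Big)\le Ce^{-cu}.$$
2. *For every $\varepsilon>0$ there is $K$ such that, for every $T\ge2$, with probability at least $1-C/T$,*
$$|Q_i(t)-Q_i(s)|\le\varepsilon(t-s)+K\log t\quad\text{for all }i,\ t\ge T,\ 0\le s\le t.$$

*Proof.* Let $\bar\sigma$ bound all $|\sigma_i|$. The exponential martingale inequality gives, for every $s\ge0$,

$$
\mathbb P\Big(\sup_{t\ge s}\big[|Q_i(t)-Q_i(s)|-\varepsilon(t-s)\big]\ge u\Big)\le2e^{-2\varepsilon u/\bar\sigma^2}.
$$

The first claim follows because the drift is bounded. For the second, apply this inequality at each integer $s=n$, with $u=K'\log\max(n,T)$ and $K'$ large, and sum over $n$. For a general $s$, use the triangle inequality through $\lfloor s\rfloor$. □

## 2.2 HEAT KERNELS AND STOCHASTIC FLOWS

We use the following classical results.

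**Theorem 2.2.1.** *Let $dY=\mu(Y)dt+\Sigma(Y)dB$ be a uniformly elliptic diffusion in $\mathbb R^j$ with bounded Lipschitz coefficients.*

1. *It has a transition density, and $p_1(y,z)\le Ce^{-c|y-z|^2}$.*
2. *Suppose the coefficients are smooth with bounded derivatives, and write the equation in Stratonovich form as $dY=V_0\,dt+\sum_nV_n\circ dB_n$. Then the solutions form a flow of diffeomorphisms $\phi_t$, and*
$$\log\det D\phi_t=\int_0^t\operatorname{div}V_0(\phi_s)\,ds+\sum_n\int_0^t\operatorname{div}V_n(\phi_s)\circ dB_n.$$
3. *If, in addition, $\Sigma$ is constant and $\operatorname{div}\mu=0$, then $\int p_t(y,z)\,dy=1$ and $p_t(y,z)\le Ct^{-j/2}$ for all $t>0$.*

*Proof.* See Friedman (1975, Chapter 6) for the first statement and Kunita (1990, Chapter 4) for the second. The identity in the third statement follows from the second. The upper bound is the estimate of Nash (1958), which a divergence-free drift does not affect; see Carlen and Loss (1995). □

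# 3 IMITATION DYNAMICS

We recall the model of Cauvin (2023), with several populations and constant noise amplitudes.

## 3.1 THE STOCHASTIC MODEL

Let $v_{k\alpha}(x)$ be the payoff of action $(k,\alpha)$. Let $r_{k\alpha\beta}(x)$ be the rate at which an $\alpha$-player of population $k$ copies an observed $\beta$-player. These rates are assumed to be Lipschitz. The net rates $g_{k\alpha\beta}=r_{k\beta\alpha}-r_{k\alpha\beta}$ form antisymmetric matrices $g_k(x)$. The replicator dynamics corresponds to $g_{k\alpha\beta}=v_{k\alpha}-v_{k\beta}$.

Each rate is perturbed by a white noise of constant amplitude. The noises may have arbitrary constant correlations, also across populations. Only their antisymmetric part matters, so the *stochastic imitation dynamics* reads

$$
dX_{k\alpha}=X_{k\alpha}\sum_\beta X_{k\beta}\Big[g_{k\alpha\beta}(X)\,dt+\sum_n\xi^n_{k\alpha\beta}\,dB_n\Big], \tag{SID}
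$$

where the $\xi^n_k$ are constant antisymmetric matrices. The noise on the pair $\{\alpha,\beta\}$ has variance $\nu_{k\alpha\beta}=\sum_n(\xi^n_{k\alpha\beta})^2$. Itô's formula gives (2.1.1) with

$$
\sigma_{k\alpha}(x)=\big((\xi^n_kx_k)_\alpha\big)_n,\qquad
\tilde v_{k\alpha}(x)=(g_k(x)x_k)_\alpha-\tfrac12|\sigma_{k\alpha}(x)|^2 .
$$

At a vertex $a$, both coefficients vanish for the actions of $a$. For an action $i=(k,\beta)$ outside $a$, we define the *invasion rate*

$$
\lambda_i(a)=\tilde v_i(a)=g_{k\beta a_k}(a)-\tfrac12\nu_{k\beta a_k}.
$$

**Definition 3.1.1.** The *invasion graph* $G$ has vertex set $\mathcal A$. It has an arc $a\to(\beta;a_{-k})$ whenever $\beta\ne a_k$ and $\lambda_{k\beta}(a)>0$. A *sink* is a profile with no outgoing arc.

## 3.2 ASSUMPTIONS & EXAMPLES

Section 4 uses three assumptions. All of them are inherited by the dynamics on a face.

**(A1)** The noise is nondegenerate.

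**(A2)** There is $\kappa>0$ such that, for all $k$, $\alpha\ne\beta$ and $\varepsilon>0$,
$$g_{k\alpha\beta}\big(x+\varepsilon(e_{k\alpha}-e_{k\beta})\big)-g_{k\alpha\beta}(x)\ge(\kappa-\nu_{k\alpha\beta})\,\varepsilon$$
whenever both states belong to $\mathcal X$.

**(A3)** No invasion rate vanishes. We write $\lambda_*=\min|\lambda_i(a)|>0$.

Assumption (A1) holds for independent shocks of nonzero amplitude attached to the target action, to the source action, or to each pair of actions. Testing it at a vertex shows that it implies $\nu_{k\alpha\beta}>0$ for $\alpha\neq\beta$. Consequently, if the noise is multiplied by a positive intensity, (A3) fails for at most finitely many intensities.

**Example 3.2.1 (Normal-form games).** In a normal-form game, $v_k$ is a multilinear function of $x_{-k}$. If the protocol is *payoff-based*, meaning that $r_k$ is a function of $v_k$, then $g_k$ depends only on $x_{-k}$. The left side of (A2) then vanishes. Hence **(A2) follows from (A1), for every game and every noise intensity**.

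We call a protocol *improving* if $g_k$ depends only on $x_{-k}$ and $g_{k\alpha\beta}$ has the sign of $v_{k\alpha}-v_{k\beta}$. Payoff-based protocols that are monotone in the sense of Cauvin (2023) are improving. For an improving protocol, every arc of $G$ is a strict better reply.

We call a nondegenerate noise *mild* if all the numbers $\nu_{k\alpha\beta}/2$ are smaller than every positive value of $g$ at a vertex. For an improving protocol and mild noise, (A3) holds and $G$ is exactly the strict better-reply graph. Its sinks are then the pure Nash equilibria. ♦

**Example 3.2.2 (Other population games).** For the one-population replicator dynamics with payoff matrix $U$, assumption (A2) reads
$$U_{\alpha\alpha}+U_{\beta\beta}-U_{\alpha\beta}-U_{\beta\alpha}+\nu_{\alpha\beta}>0\qquad(\alpha\ne\beta).$$
Under (A1), this covers all symmetric zero-sum games. In an arbitrary population game with a Lipschitz protocol, (A2) holds once a nondegenerate noise is strong enough. ♦

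# 4 BETTER-REPLY PATHS

This section describes the trajectories of (SID). We first state and discuss the results, and then prove them.

## 4.1 LONG-RUN BEHAVIOR

Set $\eta=20^{-d}$. For large $t$, define the *effective support*

$$
F(t)=F_{t^\eta}(X(t)).
$$

It is the face spanned by the actions whose share exceeds $\exp(-t^\eta)$.

**Theorem 4.1.1.** *Assume (A1)–(A3), and let $X(t)$ be an interior orbit of (SID). Almost surely, after a finite time, $F(t)$ is always a vertex or an edge, and the successive distinct vertices that it visits form a path $a^0\to a^1\to\cdots$ in $G$. Moreover, exactly one of the following holds.*

1. *The path is finite. Its last profile $a$ is a sink, $X(t)\to a$, and $t^{-1}\log X_i(t)\to\lambda_i(a)<0$ for every $i$ outside $a$.*
2. *The path is infinite. The arcs that it uses infinitely often form a strongly connected graph, and the limit set of $X(t)$ is exactly the union of the corresponding edges.*

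The theorem follows from a quantitative statement. An *excursion* is an interval $(s,t)$ such that $F(s)$ and $F(t)$ are vertices, while $F(u)$ is not a vertex for $s<u<t$.

**Proposition 4.1.2.** *Assume (A1)–(A3). For all large $T$ and every interior initial state, the following statements hold with probability at least $1-CT^{-\eta}$.*

1. *For every $t\ge T$, $\dim F(t)\le1$, and $F(u)$ is a vertex for some $u\in[t,4t]$.*
2. *Every excursion $(s,t)$ with $s\ge T$ is of one of two types:*
   - *small: $F(s)=F(t)=a$, and $\|X-a\|\le d\exp(-s^\eta/2)$ on $[s,t]$;*
   - *crossing: $F(s)\to F(t)$ is an arc of $G$, and $F(u)$ is the corresponding edge for $s<u<t$.*

*Remark 4.1.3.* The variance threshold in (A2) cannot be relaxed. Take $N$ independent populations with two actions each, noise variance $\nu$, and $g_{k12}(x)=\gamma(\frac12-x_{k1})$. Then $Y_k=\log(X_{k1}/X_{k2})$ satisfies
$$dY_k=(\gamma-\nu)(\tfrac12-X_{k1})\,dt+\sqrt\nu\,dB_k .$$
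Assumption (A2) means $\gamma<\nu$. For $\gamma>\nu$ the process is positive recurrent, so its limit set is the whole cube.

## 4.2 CONVERGENCE AND STABILITY

The first consequence is a global counterpart of the local convergence rates of Cauvin (2023).

**Corollary 4.2.1.** *Assume (A1)–(A3), and suppose that $G$ has no directed cycle. Then every interior orbit converges almost surely to a sink. For all large $T$ with $T\ge\|\log X(0)\|$, with probability at least $1-CT^{-\eta}$ there is a sink $a$ such that*
$$\|X(t)-a\|\le d\,e^{-\lambda_*t/8}\qquad\text{for all }t\ge CT.$$

A closed set $S$ is *stochastically asymptotically stable* if the following holds for every neighborhood $\mathcal U$ of $S$ and every $\varepsilon>0$. Each orbit that starts close enough to $S$, interior or not, stays in $\mathcal U$ and converges to $S$ with probability at least $1-\varepsilon$.

**Corollary 4.2.2.** *Assume (A1)–(A3). A nonempty union of faces $S$ is stochastically asymptotically stable if and only if it contains the edge $[a,b]$ for every arc $a\to b$ of $G$ with $a\in S$.*

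*Remark 4.2.3.* The minimal stable unions of faces are therefore the sink strongly connected components of $G$, viewed as networks of edges. Cauvin (2023, Section 8.1) asks whether stable faces must be closed under better replies when the noise is mild. For (SID) with an improving protocol and mild noise, the corollary gives the answer. A face is stable exactly when no *strict* better reply leads from one of its vertices to a profile outside it. In games without payoff ties, this is closedness under better replies.

A normal-form game has the *finite improvement property* if it has no cycle of strict better replies. This class contains all ordinal potential games (Monderer and Shapley, 1996).

**Corollary 4.2.4.** *Fix a normal-form game and a nondegenerate noise. The game has the finite improvement property if and only if, under every improving protocol satisfying (A3), every interior orbit of (SID) converges almost surely. In that case, the limit is a pure Nash equilibrium whenever the noise is mild.*

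**Example 4.2.5 (The noise is needed).** Consider three populations with actions $\pm1$ and payoffs
$$u_1=a_1a_2a_3(2+a_3),\qquad u_2=a_1a_2a_3(2-a_3),\qquad u_3=0.$$
Every strict better reply increases $a_1a_2a_3$, so the game has the finite improvement property. Under the deterministic replicator dynamics, the mean action $z$ of the third population is constant. The other two populations receive $(1+2z)a_1a_2$ and $-(1-2z)a_1a_2$. For $|z|<1/2$ this is a rescaled Matching Pennies game, so an open set of orbits cycles forever. With any mild noise, every interior orbit converges almost surely to a pure Nash equilibrium. ♦

## 4.3 TIME SPENT AWAY FROM PURE PROFILES

We assume (A1)–(A3) in Sections 4.3–4.5. Define

$$
m(x)=\sum_k\sum_{\alpha<\beta}x_{k\alpha}x_{k\beta},\qquad M(t)=\int_0^tm(X(s))\,ds.
$$

Since $\|x-a\|=\max_k(1-x_{ka_k})$, every vertex $a$ satisfies

$$
x_a\|x-a\|\le m(x). \tag{4.3.1}
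$$

**Lemma 4.3.1 (Volume expansion).** *For every measurable $f\ge0$ and every $t\ge0$,*
$$\int_{\mathbb R^d}\mathbb E_y\big[e^{\kappa M(t)}f(Y(t))\big]\,dy\le\int_{\mathbb R^d}f(y)\,dy .$$

*Proof.* Suppose first that $g$ is smooth. Lebesgue measure in the coordinates $y$ has density proportional to $w(x)=\prod_ix_i^{-1}$ on $\mathcal X$. For a family $\chi$ of antisymmetric matrix functions, set

$$
V^\chi(x)=\sum_k\sum_{\alpha<\beta}\chi_{k\alpha\beta}(x)\,x_{k\alpha}x_{k\beta}\,(e_{k\alpha}-e_{k\beta}).
$$

Let $\partial_{k\alpha\beta}$ be the derivative in the direction $e_{k\alpha}-e_{k\beta}$. The function $wx_{k\alpha}x_{k\beta}$ is constant in this direction. Therefore the divergence of $V^\chi$ in the coordinates $y$ equals

$$
w^{-1}\operatorname{div}_x(wV^\chi)=\sum_k\sum_{\alpha<\beta}x_{k\alpha}x_{k\beta}\,\partial_{k\alpha\beta}\chi_{k\alpha\beta}. \tag{4.3.2}
$$

The noise fields of (SID) are the $V^{\xi^n}$, and they are divergence-free by (4.3.2). Differentiating in $x$ gives $DV^{\xi^n}V^{\xi^n}=V^{\chi^n}$, where

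$$
\chi^n_{k\alpha\beta}(x)=\xi^n_{k\alpha\beta}\big[(\xi^n_kx_k)_\alpha+(\xi^n_kx_k)_\beta\big],
\qquad\partial_{k\alpha\beta}\chi^n_{k\alpha\beta}=-2(\xi^n_{k\alpha\beta})^2 .
$$

The Stratonovich drift is $V^g-\frac12\sum_nV^{\chi^n}$. By (4.3.2) and (A2), its divergence is

$$
\sum_k\sum_{\alpha<\beta}x_{k\alpha}x_{k\beta}\big(\partial_{k\alpha\beta}g_{k\alpha\beta}+\nu_{k\alpha\beta}\big)\ge\kappa m(x).
$$

Theorem 2.2.1(2) now gives $\det D\phi_t\ge e^{\kappa M(t)}$. The claim follows by a change of variables and Tonelli's theorem.

For Lipschitz $g$, let $\varphi$ be a smooth probability density with compact support in the interior of $\mathcal X$, and put
$$g^\varepsilon(x)=\int g\big((1-\varepsilon)x+\varepsilon z\big)\varphi(z)\,dz .$$
These functions are smooth and antisymmetric, they satisfy (A2) with constant $(1-\varepsilon)\kappa$, and they converge uniformly to $g$. The corresponding solutions converge in probability, uniformly on $[0,t]$. Fatou's lemma proves the inequality for continuous $f\ge0$ of compact support. It is then an inequality between Radon measures, so it holds for all measurable $f\ge0$. □

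**Lemma 4.3.2.** *For all $T\ge2$ and all large $R$,*
$$\int_0^T\mathbb P\big(X(t)\text{ is not }R\text{-pure}\big)\,dt\le CR\log T .$$

*Proof.* We first bound $M(T)$. Let $f(z)=\exp(-|z-Y(0)|/T)$. Both $M(1)$ and the density of $Y(1)$ are bounded. The Markov property at time $1$ and Lemma 4.3.1 therefore give

$$
\mathbb E\exp\Big(\kappa M(T)-\frac{|Y(T)-Y(0)|}{T}\Big)\le C\int f\le CT^d .
$$

Since $\mathbb E|Y(T)-Y(0)|\le CT$, Jensen's inequality yields $\mathbb EM(T)\le C\log T$.

Next, fix a vertex $a$ and an action $i$ outside $a$. Put $p=1/R$ and $\Phi(x)=x_ax_i^p\in[0,1]$. By (2.1.1), the drift of $\Phi(X)$ is

$$
\Phi\cdot\Big[\sum_k\tilde v_{ka_k}+p\tilde v_i+\tfrac12\Big|\sum_k\sigma_{ka_k}+p\sigma_i\Big|^2\Big].
$$

The bracket is Lipschitz in $x$, uniformly in $p\le1$. At $x=a$ it equals $q=p\lambda_i(a)+\frac12p^2|\sigma_i(a)|^2$. By (4.3.1), the drift thus differs from $q\Phi$ by at most $Cm$. For large $R$, (A3) gives $|q|\ge\lambda_*/(2R)$. Dynkin's formula then shows that

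$$
\mathbb E\int_0^T\Phi(X(t))\,dt\le\frac{1+C\,\mathbb EM(T)}{|q|}\le CR\log T .
$$

Finally, suppose that $x$ is not $R$-pure. Let $a$ consist of a most frequent action of each population. Then $x_a\ge1/|\mathcal A|$, and some $i$ outside $a$ has $x_i>e^{-R}$. For this pair, $\Phi(x)\ge1/(e|\mathcal A|)$. Summing over all pairs $(a,i)$ completes the proof. □

## 4.4 AVOIDANCE OF HIGHER-DIMENSIONAL FACES

Given a face $F$ and a large number $\ell$, put $\theta=\ell^{10}$ and

$$
h_{F,\ell}(y)=\mathbb P_y\big(\|\hat Y^F(t)\|\le2\ell\text{ for some }t\in[\theta,2\theta]\big).
$$

By Lemma 2.1.2(1), an orbit that enters the ball of radius $2\ell$ stays in the ball of radius $3\ell$ for one unit of time with probability at least $1/2$. The strong Markov property gives, for all $0\le t_1<t_2$,

$$
\mathbb P\big(\|\hat Y^F(t)\|\le2\ell\text{ for some }t\in[t_1,t_2]\big)\le2\int_{t_1}^{t_2+1}\mathbb P\big(\|\hat Y^F(t)\|\le3\ell\big)\,dt. \tag{4.4.1}
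$$

The next lemma shows that no choice of initial state can aim the trajectory at the middle of a face of dimension two or more.

**Lemma 4.4.1.** *If $j=\dim F\ge2$, then $\sup_yh_{F,\ell}(y)\le C\ell^{-1}\log\ell$ for all large $\ell$.*

*Proof.* The assumptions pass to faces, so we may take $F=\mathcal X$. Let $R=\ell^9$. By Lemma 4.3.2, the orbit fails to become $R$-pure by time $\theta/2$ with probability at most
$$CR\,\theta^{-1}\log\theta\le C\ell^{-1}\log\ell .$$
By the strong Markov property, we may therefore assume that $X(0)$ is $R$-pure, with vertex $a$. It remains to bound the probability $P$ that $\|Y(t)\|\le2\ell$ for some $t\in[\theta/2,2\theta]$.

*Gaussian approximation.* Let $L=R/(2\Lambda)$ and
$$Z(u)=Y(0)+\mu(a)u+\Sigma(a)B(u).$$
Except with probability $Ce^{-cR}$, all actions outside $a$ keep shares below $e^{-R/2}$ until time $L$. As long as they do, the coefficients of $Y$ and $Z$ differ by at most $Ce^{-R/2}$. The Itô isometry and Chebyshev's inequality give

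$$
\mathbb P\big(|Y(u)-Z(u)|>1\big)\le Ce^{-cR}\qquad(u\le L). \tag{4.4.2}
$$

*Volume bound.* Define
$$\psi(z)=\int_0^{3\theta}\mathbb P_z\big(\|Y(t)\|\le3\ell\big)\,dt .$$
Then $\psi\le3\theta$, and Lemma 4.3.1 gives $\int\psi\le C\theta\ell^j$. Let $u\in[L/2,L]$. Since $u+1\le\theta/2$, inequality (4.4.1) gives $P\le2\,\mathbb E\psi(Y(u+1))$. We apply Theorem 2.2.1(1) between times $u$ and $u+1$, and use (4.4.2):

$$
P\le C\theta e^{-cR}+C\int\psi(z)\,\mathbb E\big[e^{-c|Z(u)-z|^2}\big]\,dz . \tag{4.4.3}
$$

*Averaging along the drift.* The covariance of $Z(u)$ is comparable to $L$ times the identity. A Gaussian convolution therefore gives

$$
\mathbb E\big[e^{-c|Z(u)-z|^2}\big]\le CL^{-j/2}\exp\big(-c|z-Y(0)-\mu(a)u|^2/L\big).
$$

We have $\mu(a)\ne0$, since otherwise all invasion rates at $a$ would vanish. Hence the average of the right side over $u\in[L/2,L]$ is at most $CL^{-(j+1)/2}$, uniformly in $z$. Averaging (4.4.3) yields

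$$
P\le C\theta e^{-cR}+C\theta\ell^jL^{-(j+1)/2}\le C\ell^{(11-7j)/2}\le C\ell^{-3/2}. \qquad\square
$$

We now transfer such bounds from the faces to the full dynamics. For large $T$, introduce the scales

$$
\ell_j=T^{\,20^{j-1-d}},\qquad\theta_j=\ell_j^{10}.
$$

They satisfy $\ell_2=T^{20\eta}$, $\ell_{j+1}=\theta_j^2$ and $\theta_d=\sqrt T$.

**Lemma 4.4.2 (Separation of scales).** *Consider any dynamics of the form (2.1.1), and let $j_0\ge2$. For large $T$,*

$$
\mathbb P\big(\dim F(t)\ge j_0\text{ for some }t\in[T,2T]\big)\le\frac CT+\sum_{j=j_0}^d\ \sum_{\dim F=j}J_F,
$$

*where, for a face $F$ of dimension $j$,*

$$
J_F=\frac1{\theta_j}\int_{T/2}^{2T}\mathbb E\Big[h_{F,\ell_j}\big(Y^F(s)\big)\,\mathbb 1\{X(s)\text{ is not }7\Lambda\theta_j\text{-pure}\}\Big]\,ds .
$$

*Proof.* We may assume $j_0\le d$. Let $E$ be the event that, for every $j\in[j_0,d]$,

$$
\|\log X(t)-\log X(s)\|\le6\Lambda\theta_j\quad\text{whenever }s,t\le2T\text{ and }|t-s|\le2\theta_j .
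$$

Applying Lemma 2.1.2(1) on the intervals $[n\theta_j,(n+3)\theta_j]$ gives $\mathbb P(E^c)\le C/T$.

*Finding the face.* Suppose that $E$ holds and that $\dim F(t)\ge j_0$ for some $t\in[T,2T]$. Since $t^\eta\le\ell_{j_0}$, there is a largest $j\in[j_0,d]$ such that $\dim F_{\ell_j}(X(t))\ge j$. By maximality, $\dim F_{\ell_{j+1}}(X(t))\le j$. These two faces are nested, so they are the same face $F$, of dimension $j$.

Write $\ell=\ell_j$ and $\theta=\theta_j$. At time $t$, the actions of $F$ have shares above $e^{-\ell}$, and all other actions have shares at most $e^{-\theta^2}$. Every $s\in[t-2\theta,t-\theta]$ therefore has three properties:

- (i) $X_i(s)\le e^{-\theta^2/2}$ for all $i$ outside $F$;
- (ii) $X(s)$ is not $7\Lambda\theta$-pure;
- (iii) $\|Y^F\|\le\ell$ at some time in $[s+\theta,s+2\theta]$.

These times $s$ fill an interval of length $\theta$ in $[T/2,2T]$. The probability to be estimated is thus at most

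$$
\frac CT+\sum_{j=j_0}^d\ \sum_{\dim F=j}\frac1{\theta_j}\int_{T/2}^{2T}\mathbb P\big(\text{(i), (ii), (iii) hold at }s\big)\,ds. \tag{4.4.4}
$$

*Coupling with the face.* Condition on the past at a time $s$ where (i) holds. Let $\hat X$ be the orbit on $F$ with $\hat Y^F(s)=Y^F(s)$, driven by the same Brownian motion, and put $D=Y^F-\hat Y^F$. Let $\tau$ be the first time after $s$ at which an action outside $F$ reaches the share $e^{-\theta^2/4}$. Lemma 2.1.2(1) bounds the conditional probability of $\{\tau\le s+2\theta\}$ by $Ce^{-c\theta^2}$.

Removing the actions outside $F$ and renormalizing moves a state by at most the total share of these actions. Before $\tau$, we therefore have
$$\|X-\hat X\|\le de^{-\theta^2/4}+C|D|.$$
By (2.1.2), the drift of $|D|^2$ is then at most $C(|D|^2+e^{-\theta^2/2})$. Stop at the first of three times: $\tau$, $s+2\theta$, and the time when $|D|$ reaches $1$. Gronwall's inequality bounds the second moment of the stopped difference by $Ce^{C\theta-\theta^2/2}$.

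Thus $|D|\le1$ on $[s,s+2\theta]$, except with conditional probability $Ce^{-c\theta^2}$. The conditional probability of (iii) is consequently at most $h_{F,\ell}(Y^F(s))+Ce^{-c\theta^2}$. Substituting this into (4.4.4) proves the lemma. □

## 4.5 PROOFS OF PROPOSITION 4.1.2 AND THEOREM 4.1.1

*Proof of Proposition 4.1.2.* By Lemmas 4.3.2 and 4.4.1, every face of dimension $j\ge2$ satisfies

$$
J_F\le\frac1{\theta_j}\cdot C\ell_j^{-1}\log\ell_j\cdot C\theta_j\log T\le CT^{-20\eta}\log^2T .
$$

Apply Lemma 4.4.2 with $j_0=2$, and sum over the intervals $[2^nT,2^{n+1}T]$. With probability at least $1-CT^{-\eta}$, we get $\dim F(t)\le1$ for all $t\ge T$.

If $F(t)$ is never a vertex on $[T',2T']$, then $X(t)$ is never $(2T')^\eta$-pure on that interval. By Lemma 4.3.2, this has probability at most $C(T')^{\eta-1}\log T'$. We sum over $T'=2^nT$. Every interval $[t,4t]$ with $t\ge T$ contains one of these dyadic intervals, so the first statement follows.

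We also impose the event of Lemma 2.1.2(2), with $\varepsilon=\lambda_*/4$. The rest of the argument is deterministic. For each vertex $a$, choose a neighborhood $\mathcal U_a$ on which $|\tilde v_i-\lambda_i(a)|\le\lambda_*/4$ for all $i$ outside $a$. If $X$ stays in $\mathcal U_a$ during $[u,u']$ with $u\geq T$, then

$$
\operatorname{sgn}(\lambda_i(a))\,\big[\log X_i(u')-\log X_i(u)\big]\ge\tfrac12\lambda_*(u'-u)-K\log u' . \tag{4.5.1}
$$

Let $(s,t)$ be an excursion with $s\ge T$. The first statement gives $t\le4s$. Each action belongs to the effective support for an open set of times, and this support has dimension at most one. It follows that $F(u)$ is locally constant on $(s,t)$. It is therefore a fixed edge $[a,b]$, which contains $F(s)$ and $F(t)$. We label its endpoints so that $F(s)=a$.

Let $i$ be the action of $b$ outside $a$. By continuity, $X_i(s)=\exp(-s^\eta)$. All other actions outside $a$ have shares at most $\exp(-s^\eta)$ throughout $[s,t]$. Put $\delta=\exp(-s^\eta/2)$. For large $T$, we have $s^\eta/2>K\log(4s)$, and $X(u)\in\mathcal U_a$ at every $u\in[s,t]$ with $X_i(u)\le\delta$.

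If $X_i\le\delta$ throughout $[s,t]$, the excursion is small. Otherwise, let $u$ be the first time in $[s,t]$ at which $X_i=\delta$. During $[s,u]$, the orbit stays in $\mathcal U_a$ while $\log X_i$ increases by $s^\eta/2$. By (4.5.1), this is impossible if $\lambda_i(a)<0$. Hence $\lambda_i(a)>0$, which means that $a\to b$.

Suppose that the excursion nevertheless ends at $a$, and let $u'$ be the last time in $[s,t]$ at which $X_i=\delta$. During $[u',t]$, the orbit stays in $\mathcal U_a$ while $\log X_i$ decreases by at least $s^\eta/2$. This contradicts (4.5.1). Thus $F(t)=b$, and the excursion is a crossing. □

*Proof of Theorem 4.1.1.* Almost surely, the conclusions of Proposition 4.1.2 hold for some $T$. Choose $t_0\in[T,4T]$ such that $F(t_0)$ is a vertex $a^0$. At every later time, either the effective support is a vertex or an excursion is in progress. By continuity of $X$, crossings do not accumulate in finite time, so they define a path in $G$. Outside the crossings, the orbit satisfies

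$$
\|X(t)-a^n\|\le d\exp\big(-\tfrac12(t/4)^\eta\big), \tag{4.5.2}
$$

where $a^n$ is the current profile of the path. During a crossing, the same bound holds for the distance to the edge being crossed.

If the path ends at $a$, then $X(t)\to a$. The strong law for martingales and (2.1.1) give $t^{-1}\log X_i(t)\to\lambda_i(a)$ for all $i$ outside $a$. These limits are nonpositive, and by (A3) they are negative. So $a$ is a sink.

If the path is infinite, it eventually uses only arcs that it uses infinitely often, and these arcs form a strongly connected graph. The bounds above place the limit set inside the union of their edges. Conversely, by continuity, a crossing that starts at time $s$ passes within $C\exp(-s^\eta)$ of every point of its edge. Every point of these edges is therefore a limit point. □

## 4.6 PROOFS OF THE COROLLARIES

*Proof of Corollary 4.2.1.* Almost sure convergence follows from Theorem 4.1.1. For the rate, we work on the event constructed in the proof of Proposition 4.1.2. Since $T\ge\|\log X(0)\|$, Lemma 2.1.2(2) gives $\|\log X(t)\|\le Ct$ for all $t\ge T$. We take $T$ large enough that $K\log t\le\lambda_*t/4$ for $t\ge T$.

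Choose $t_0\le4T$ as above, and let $t_n$ be the end of the $n$-th crossing after $t_0$. By (4.5.2), the orbit stays in $\mathcal U_{a^n}$ from $t_n$ until the next crossing starts. If $a^n$ is not a sink, pick $i$ with $\lambda_i(a^n)>0$. During this period, (4.5.1) gives

$$
0\ge\log X_i(t)\ge-Ct_n+\tfrac14\lambda_*t .
$$

The next crossing therefore starts by time $Ct_n$, and so $t_{n+1}\le Ct_n$. Since $G$ is acyclic, a sink is reached after fewer than $|\mathcal A|$ crossings, at a time $t_n\le CT$. No crossing can follow. For $t\ge4t_n$, (4.5.1) gives $\log X_i(t)\le-\lambda_*t/8$ for every action outside this sink. □

*Proof of Corollary 4.2.2.* Suppose that $S$ contains the required edges. The continuous function
$$\Psi(x)=\min_{F\subseteq S}\ \sum_{i\text{ outside }F}x_i$$
vanishes exactly on $S$. Fix a large $T$ and an interior initial state. By Lemma 2.1.2(1), with probability at least $1-Ce^{-cT}$,
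$$\Psi(X(t))\le e^{4\Lambda T}\Psi(X(0))\qquad\text{for }t\le4T .$$
If $X(0)$ is close enough to $S$, the orbit thus stays in any prescribed neighborhood of $S$ until time $4T$, with $\Psi<1/2$.

On the event of Proposition 4.1.2, choose $t_0\in[T,4T]$ such that $F(t_0)=a^0$ is a vertex. If $a^0\notin S$, every face in $S$ omits an action of $a^0$, which forces $\Psi(X(t_0))\ge1/2$. Hence $a^0\in S$. By induction, all later profiles and crossed edges lie in $S$. By (4.5.2) and its analogue for crossings, the orbit stays close to $S$ and converges to it. The failure probability tends to zero as $T\to\infty$, uniformly in the initial state.

For a boundary initial state, we apply the same argument on the face that contains it in its relative interior. There are finitely many faces, and the case of a vertex is trivial. Thus $S$ is stochastically asymptotically stable.

Conversely, let $a\in S$ and $a\to b$, with $[a,b]\not\subseteq S$. The midpoint of this edge is then outside $S$. Since $a$ is not a sink of the dynamics on $[a,b]$, Theorem 4.1.1 shows that every orbit inside this edge has $b$ as a limit point almost surely. Orbits starting arbitrarily close to $a$ therefore pass through the midpoint, and $S$ is not stable. □

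*Proof of Corollary 4.2.4.* If the game has the finite improvement property, then $G$ is acyclic for every improving protocol. Corollary 4.2.1 gives convergence, and Example 3.2.1 identifies the limit under mild noise.

Otherwise, fix a simple cycle of strict better replies. Give each edge of $\mathcal X$ a positive weight, and extend these weights multilinearly to positive functions $w_{k\alpha\beta}(x_{-k})=w_{k\beta\alpha}(x_{-k})$. The protocol
$$r_{k\alpha\beta}=w_{k\alpha\beta}\,[v_{k\beta}-v_{k\alpha}]_+$$
is improving. With large weights on the cycle and small weights elsewhere, (A3) holds and the arcs of $G$ are exactly those of the cycle. By Corollary 4.2.2, nearby interior orbits approach the union of the cycle's edges with positive probability. This union contains no sink, so by Theorem 4.1.1 these orbits do not converge to a point. □

# 5 STOCHASTIC EXPONENTIAL LEARNING

Cauvin (2023) places (SID) in a common framework with two other stochastic replicator dynamics. In normal-form games, those dynamics preserve volume instead of expanding it. We show that a dimension bound still holds for them, with two in place of one.

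## 5.1 LONG-RUN BEHAVIOR

Fix a finite normal-form game and constant vectors $\varsigma_{k\alpha}$. *Stochastic exponential learning* is given by

$$
dU_{k\alpha}=v_{k\alpha}(X)\,dt+\varsigma_{k\alpha}^TdB,\qquad
X_{k\alpha}=\frac{\exp U_{k\alpha}}{\sum_\beta\exp U_{k\beta}} . \tag{SEL}
$$

The replicator dynamics with aggregate shocks is obtained by replacing $v_{k\alpha}$ with $v_{k\alpha}-\frac12|\varsigma_{k\alpha}|^2$. This defines another normal-form game, so both models are covered. By Itô's formula, (SEL) has the form (2.1.1). We keep the definitions of $\eta$ and $F(t)$.

**Theorem 5.1.1.** *Consider (SEL) in any finite normal-form game, with nondegenerate noise. For all large $T$ and every interior initial state,*
$$\mathbb P\big(\dim F(t)\le2\text{ for all }t\ge T\big)\ge1-CT^{-\eta}.$$
*In particular, almost surely every limit point of $X(t)$ lies in a face of dimension at most two.*

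*Remark 5.1.2.* At a limit point, either at most one player mixes, over at most three actions, or exactly two players mix, over two actions each. No assumption on the payoffs is needed. The bound is sharp: in the $2\times2$ game with zero payoffs, $Y$ is a planar Brownian motion, and the limit set is the whole square.

## 5.2 PROOF OF THEOREM 5.1.1

We use Lemma 4.4.2 with $j_0=3$. On every face, the diffusion matrix in (2.1.2) is constant. The drift is divergence-free, because $v_k$ does not depend on $x_k$. An entropy estimate will take the place of Lemma 4.3.2.

**Lemma 5.2.1.** *Let $F$ be a face of dimension $j\ge3$, and let $\rho^F_t$ be the density of $Y^F(t)$. For $T\ge2$,*
$$\int_1^T\|\rho_t^F\|_{L^{j/(j-2)}}\,dt\le C\log T .$$

*Proof.* Let $\rho_t$ be the density of $Y(t)$, and let $H(t)=-\int\rho_t\log\rho_t$. Since $\operatorname{div}\mu=0$, the Fokker–Planck equation gives

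$$
H'(t)=\frac12\int\frac{|\Sigma^T\nabla\rho_t|^2}{\rho_t}\ge c\int|\nabla\sqrt{\rho_t}|^2 .
$$

The differentiation and the integration by parts are justified because, locally uniformly in $t>0$, $\rho_t$ has two-sided Gaussian bounds and its derivatives have Gaussian upper bounds (Aronson, 1968; Friedman, 1975).

The density $\rho_1$ is bounded, so $H(1)\ge-C$. We also have $\mathbb E|Y(T)-Y(0)|^2\le CT^2$. Gaussian laws maximize entropy for a given second moment, so $H(T)\le d\log T+C$. Therefore

$$
\int_1^T\!\!\int|\nabla\sqrt{\rho_t}|^2\,dt\le C\log T .
$$

After a fixed linear change of variables, $Y^F$ consists of $j$ coordinates of $Y$. Applying the Cauchy–Schwarz inequality in the remaining coordinates gives $\int|\nabla\sqrt{\rho_t^F}|^2\le C\int|\nabla\sqrt{\rho_t}|^2$. The Sobolev inequality in $\mathbb R^j$ bounds $\|\rho_t^F\|_{L^{j/(j-2)}}$ by $C\int|\nabla\sqrt{\rho_t^F}|^2$, which completes the proof. □

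*Proof of Theorem 5.1.1.* Fix a face $F$ of dimension $j\ge3$, and write $\ell=\ell_j$, $\theta=\theta_j$ and $h=h_{F,\ell}$. Inequality (4.4.1) holds for every dynamics of the form (2.1.1). Together with Theorem 2.2.1(3), it gives

$$
\|h\|_{L^1}\le C\ell^j\theta,\qquad\|h\|_{L^\infty}\le C\ell^j\theta^{1-j/2}.
$$

By interpolation, $\|h\|_{L^{j/2}}\le C\ell^j\theta^{2-j/2}$. We drop the indicator in $J_F$, and apply Hölder's inequality and Lemma 5.2.1:

$$
J_F\le\frac{\|h\|_{L^{j/2}}}{\theta}\int_{T/2}^{2T}\|\rho_s^F\|_{L^{j/(j-2)}}\,ds
\le C\ell^{10-4j}\log T\le C\ell^{-2}\log T\le CT^{-\eta}.
$$

The theorem follows from Lemma 4.4.2 by summing over the intervals $[2^nT,2^{n+1}T]$. □

# 6 PERSPECTIVES

**Selection among networks.** Theorem 4.1.1 leaves finitely many candidates for the limit set. When $G$ has cycles, it does not say which strongly connected networks occur with positive probability. The spectral test of Biggar and Papadimitriou (2026) suggests an approach for periodic paths.

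**Critical and state-dependent noise.** We have not treated the finitely many intensities at which (A3) fails. There, the logarithm of a rare action's share may diffuse without drift, and Lemmas 4.3.2 and 4.4.1 need other time scales. State-dependent amplitudes are not covered either, since they add terms of either sign to the volume computation.

**Weak noise.** Our bounds are not uniform as the noise vanishes, and the exponent $\eta$ has not been optimized. It remains to determine how long a weakly perturbed trajectory takes to leave the deterministic regime and begin following better replies.
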